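# Sharp Limits on Spectral Truncation in Subagging: A Sensitivity–Degree Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Subagging at ratio $\alpha$ damps the order-$c$ Hoeffding variance of a base learner by roughly $\alpha^c$. Su et al. (2026) study the optimal ratio under the assumption that the spectrum stops at some order $M$. We determine how nearly this assumption can hold, over all data distributions and all sufficiently large subsample sizes.

For deterministic binary classifiers with variance at least $v$, the best geometric envelope of the spectrum beyond order $M$ has ratio $\Theta(v/s(M))$. Here $s(M)$ is the largest sensitivity of a Boolean function of degree $M$. Finding the exponent of this ratio is therefore equivalent to the sensitivity-versus-degree problem of complexity theory. The least total mass beyond order $M$ is $\exp(-\Theta(M\log(M/v)))$.

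For $[0,1]$-valued learners and fixed $\alpha<1$, exact truncation forces ensemble variance $O(M^2/n)$, and this order is attained. If the ensemble variance is instead at least a small constant, the least mass beyond order $M$ is $\exp(-\Theta(M^2\log M))$.

## 1 Introduction

Bagging and subagging are designed for unstable learners, whose predictions fluctuate even on large samples (Breiman, 1996; Bühlmann and Yu, 2002). Su et al. (2026) describe subagging as a filter on the Hoeffding spectrum. Their variance identity holds for every symmetric square-integrable learner.

Their analysis of the optimal subsampling ratio needs more. Their Assumption 5.3 gives the learner a capacity $M$ above which all variance components vanish, and treats $M$ as a small constant for learners such as shallow trees. An arbitrary square-integrable kernel can have such a spectrum. Practical learners, however, usually return a label or a bounded score, and this restricts the possible spectra. We ask two questions:

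- ***How quickly can the spectrum of an unstable classifier decay beyond a prescribed order?***
- ***How much closer to a truncated spectrum can a learner come if it returns a bounded score?***

A natural candidate for the first question is the classifier that checks whether a rare region contains a training point. It is extremal for both the first-order mass and the mean interaction order (Section 2.1). We show that its decay ratio is worse than optimal by a power of $M$. Our contributions are as follows.

- **The Optimal Envelope for Classifiers.** We determine the best geometric decay beyond order $M$ up to absolute constants, in terms of $s(M)$ (Theorem 4.2). We also determine the order of the logarithm of the least tail mass (Corollary 4.3).
- **The Cost of Exact Truncation.** At a fixed ratio $\alpha<1$, the largest ensemble variance of a bounded learner of capacity $M$ is $\Theta(M^2/n)$ (Theorem 5.2). With nonparametric bias and fixed $M$, the optimal ratio tends to one (Corollary 5.4).
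- **The Optimal Tail for Bounded Scores.** Scores can have far lighter tails than labels: the exponent changes from $M\log M$ to $M^2\log M$ (Theorem 5.3).

## 2 Related Work

### 2.1 U-Statistics and Extremal Kernels

The variance identity used by Su et al. (2026) goes back to Hoeffding (1948); see also Efron and Stein (1981). Nikoo, Zhang and Leung (2026) obtain sharp variance bounds in terms of the lowest nonvanishing order.

For binary kernels of given mean, two recent hypergraph theorems have spectral interpretations in the dense limit. Lebedev (2026) maximizes the first-order mass, and Zeng (2026) minimizes the mean interaction order. In both cases an optimizer is the indicator that the sample avoids a fixed set, or its complement. Neither theorem gives a lower bound on the mass beyond a large order.

### 2.2 Fourier Tails and Low-Degree Boolean Functions

On the uniform cube, a balanced Boolean function with sufficiently small influences has mass $\Omega(M^{-1/2})$ above degree $M$ (Bourgain, 2002; Kindler, Kirshner and O'Donnell, 2018). For bounded functions of constant variance and exponentially small influences, Dinur, Friedgut, Kindler and O'Donnell (2007) prove the lower bound $\exp(-O(M^2\log M))$. O'Donnell and Zhao (2016) remove the logarithm. These results do not hold uniformly over product measures. In particular, we show that the logarithm is necessary when the data distribution is arbitrary.

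The closest predecessor of our classifier theorem is Dinur, Filmus and Harsha (2024). They show that a Boolean function on the $p$-biased cube with mass $\varepsilon$ above degree $M$ is $O_M(\varepsilon^{C_M}+p)$-close to a constant, and they characterize $C_M$. They need no symmetry, but their constants depend on $M$. We assume symmetry, allow any sample space, and determine the dependence on $M$. For $M=1$, general product spaces are treated by Jendrej, Oleszkiewicz and Wojtaszczyk (2015).

Exact truncation is better understood. Von zur Gathen and Roche (1997) bound the degree of symmetric functions of bits. Filmus (2023) proves that Boolean degree-$M$ functions of $k$-subsets of a large set are juntas when $k\ge2M$. Applied to a long i.i.d. sample, this already excludes exact truncation for nonconstant classifiers in that range. Our contribution is the size of the unavoidable remainder.

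### 2.3 Sensitivity and the Polynomial Method

Nisan and Szegedy (1994) proved that sensitivity is at most quadratic in degree, and Tal (2013) sharpened the constant. Nisan and Wigderson (1995) give a separation with exponent $\log_2 3$ and report Kushilevitz's improvement to $\log_3 6$.

We use their composition construction and the Nisan–Szegedy observation that low-degree Boolean functions have granular Fourier coefficients. We also borrow from this literature the use of Markov's and Bernstein's inequalities on averaged polynomials. To our knowledge, the equivalence with the decay of Hoeffding spectra is new.

## 3 Mathematical Framework

We fix a test point and omit it from the notation. Appendix A collects further conventions.

### 3.1 Problem Setup and Spectral Leakage

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ on an arbitrary measurable space $\mathcal Z$. Let $k\le n$ and $\alpha=k/n$.

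**Assumption 3.1 (Bounded Symmetric Learner).** The learner $h:\mathcal Z^k\to[0,1]$ is measurable and symmetric. We call it a *classifier* if it takes values in $\{0,1\}$.

A randomized classifier averaged over its seed is $[0,1]$-valued and is covered by Section 5.

Write $h=\sum_{S\subseteq[k]}h_S$ for the orthogonal Hoeffding decomposition. The component $h_S=h_{|S|}(Z_S)$ has mean zero in each of its arguments. The mass at order $c$ is
$$w_c=\sum_{|S|=c}\|h_S\|^2,$$
which is $\binom kc\zeta_c$ in the notation of Su et al. The ensemble $\hat F_{n,k}$ averages $h$ over all $k$-subsets of the data. By their Theorems 4.1 and 4.4,
$$\operatorname{Var}(\hat F_{n,k})=\sum_{c=1}^k\gamma_cw_c,\qquad \gamma_c=\prod_{j=0}^{c-1}\frac{k-j}{n-j}\le\alpha^c .$$
Hence the rescaled ensemble variance $V=\operatorname{Var}(\hat F_{n,k})/\alpha$ satisfies
$$w_1\le V\le\sum_{c\ge1}\alpha^{c-1}w_c\le\operatorname{Var}(h).\tag{1}$$

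**Definition 3.2 (Spectral Leakage).** For $1\le M<k$, set
$$T_M(h)=\sum_{c>M}w_c,\qquad \rho_M(h)=\max_{c>M}w_c^{1/c}.$$

Thus $T_M$ is the squared distance from $h$ to the functions of Hoeffding order at most $M$. The number $\rho_M$ is the least $\rho$ with $w_c\le\rho^c$ for all $c>M$. We set both to zero if $M\ge k$. The capacity assumption of Su et al. says that both vanish.

### 3.2 Sensitivity and Degree

**Definition 3.3 (Maximal Sensitivity).** A function $g:\{0,1\}^N\to\{0,1\}$ is *fully sensitive* if $g(e_i)\ne g(0)$ for every unit vector $e_i$. Its degree is that of its real multilinear representation. Let $s(M)$ be the largest $N$ admitting a fully sensitive function of degree at most $M$.

By restricting and negating variables, $s(M)$ is also the largest sensitivity of any Boolean function of degree at most $M$. The next two lemmas are standard; see Appendix B.

**Lemma 3.4 (Growth of Sensitivity).** We have $M\le s(M)\le M^2$. The limit $\kappa=\lim_{M\to\infty}\log s(M)/\log M$ exists and lies in $[\log_3 6,\,2]$.

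**Lemma 3.5 (No Gap Above the Cutoff).** If $g=\sum_Aa_A\prod_{i\in A}x_i$ is fully sensitive on more than $s(M)$ variables, then $a_A\ne0$ for some $A$ with $M<|A|\le2M$.

## 4 The Spectral Leakage of Classifiers

### 4.1 A Distribution-Free Moment Inequality

**Lemma 4.1 (Binomial Moment Bound).** Let $K=32s(M)\le k$. For every $P$ and every classifier with $\operatorname{Var}(h)\ge v>0$, there is an integer $r\in(M,2M]$ such that
$$\sum_{c\ge r}\binom{\min(c,K)}{r}w_c\ \ge\ \Big(\frac{v}{96K}\Big)^r .$$

*Proof Sketch and Methodological Insight.* Divide the sample into $K$ blocks. If the tail is small, symmetry forces the blocks to have nearly equal conditional variances at the same sample. We can then choose $s(M)+1$ blocks and condition a replacement for each one to flip the prediction. This produces a fully sensitive function, so Lemma 3.5 supplies a nonzero mixed difference involving at most $2M$ blocks. Undoing the conditioning costs one factor for each of those blocks only, although many more were conditioned. Appendix C gives the proof.

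### 4.2 The Optimal Envelope

**Theorem 4.2 (Leakage Law for Classifiers).** Let $M\ge1$, $k\ge32s(M)$ and $v>0$.

(i) For every $P$, every classifier with $\operatorname{Var}(h)\ge v$ satisfies
$$\rho_M(h)\ge\frac{v}{6144\,s(M)},\qquad T_M(h)\ge\Big(\frac{vM}{3\cdot10^5\,s(M)^2}\Big)^{2M}.$$

(ii) If $v\le1/16$, there are a finitely supported $P$ and a classifier with $w_1\ge v$ and
$$\rho_M(h)\le\frac{200\,v}{s(M)},\qquad T_M(h)\le\Big(\frac{200\,v}{s(M)}\Big)^{M+1}.$$

*Proof Sketch.* For (i), bound the sum in Lemma 4.1 in terms of $\rho_M$ or $T_M$. For (ii), apply an extremal Boolean function to the indicators that rare symbols occur in the sample (Section 6.1). See Appendix D.

By (1), the theorem holds whether instability is measured by $w_1$, $V$ or $\operatorname{Var}(h)$.

**Corollary 4.3 (Equivalence with Sensitivity versus Degree).** For $0<v\le1/16$, let $\rho^*(M,v)$ and $T^*(M,v)$ be the infima of $\rho_M$ and $T_M$ over all $k\ge32M^2$, all $P$, and all classifiers of variance at least $v$. With absolute implied constants,
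$$\rho^*(M,v)\asymp\frac v{s(M)},\qquad \log\frac1{T^*(M,v)}\asymp M\log\frac Mv .$$
In particular, $\rho^*(M,v)=M^{-\kappa+o(1)}$ for fixed $v$.

**Remark 4.4 (Leakage After Filtering).** Since $k(k-1)\cdots(k-c+1)\ge(k/e)^c$, we have $(\alpha/e)^c\le\gamma_c\le\alpha^c$. Apply Theorem 4.2 with $v=V$. For $k\ge32s(M)$, every subagged classifier has an order $c>M$ at which
$$\gamma_cw_c\ge\Big(\frac{\operatorname{Var}(\hat F_{n,k})}{17000\,s(M)}\Big)^c .$$
By part (ii), only the numerical constant can be improved, at every subsampling ratio.

## 5 Bounded Learners and Optimal Regularization

### 5.1 The Cost of Exact Truncation

Define
$$\Lambda=\min\Big\{\frac1\alpha\log\frac1{1-\alpha},\ 2\log(2M)\Big\},$$
where the first entry is infinite at $\alpha=1$. We always have $\Lambda\ge1$, and $\Lambda<2.02$ for $\alpha\le0.8$.

**Lemma 5.1 (Low-Order Variance Budget).** Let $H$ be a symmetric $[0,1]$-valued function of $K\ge2M$ i.i.d. variables, with $T_M(H)\le(2K)^{-4K-2}$. For every $\alpha\in(0,1]$,
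$$\sum_{c=1}^M\alpha^{c-1}w_c(H)\le\frac{16\Lambda M^2}{K}.$$
If $T_M(H)=0$, the factor $16$ can be dropped.

*Proof Sketch and Methodological Insight.* Replace each observation with probability $t$, and rotate the square root of the resulting law along a great circle. The mean prediction is then close to a bounded trigonometric polynomial of degree $2M$, and Bernstein's inequality controls its derivative. The direction of rotation may depend on the sample, which lets the bound reach every interaction order. See Appendix E.

**Theorem 5.2 (Finite Capacity Forces Parametric Variance).** If $h$ satisfies Assumption 3.1, $k\ge2M$ and $T_M(h)=0$, then
$$\operatorname{Var}(\hat F_{n,k})\le\frac{\Lambda M^2}{n}.$$
For every $n\ge k\ge4M^2$, some such learner on a two-point space has $\operatorname{Var}(\hat F_{n,k})\ge M^2/(64n)$.

### 5.2 The Optimal Tail

**Theorem 5.3 (Leakage Law for Bounded Learners).** Let $0<v\le1/256$ and $n\ge k\ge K_0:=\lceil100\Lambda M^2/v\rceil$.

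(i) For every $P$, every learner satisfying Assumption 3.1 with $V\ge v$ has $T_M(h)\ge(4K_0)^{-8K_0}$.

(ii) Some such learner on a two-point space has $T_M(h)\le M^{-M^2/(32v)}$.

*Proof Sketch for Theorems 5.2 and 5.3.* The universal bounds follow from Lemma 5.1, after grouping the observations into about $K_0$ blocks in the second case. Section 6.2 gives both examples. See Appendix F.

When $M\ge2$, $\alpha$ is bounded away from one and $v\ge M^{-O(1)}$, the least tail is therefore
$$\exp\big(-\Theta(v^{-1}M^2\log M)\big).$$
At $\alpha=1$, where $V=\operatorname{Var}(h)$, the two exponents differ by a further factor $O(\log M)$.

### 5.3 Consequence for the Optimal Subsampling Ratio

**Corollary 5.4 (Small Capacity Leaves Little to Tune).** Suppose that learners $h^{(k)}$, $1\le k\le n$, have squared bias $B_0k^{-2\beta}$, where $B_0>0$ and $0<\beta<1/2$. Suppose that $n\ge2M$ and that $h^{(n)}$ satisfies Assumption 3.1 with $T_M=0$. Then every ratio $\alpha^*$ minimizing the ensemble's mean squared error satisfies
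$$1-\alpha^*\le\frac{M^2\log(2M)}{\beta B_0\,n^{1-2\beta}} .$$

*Proof.* Comparing with $k=n$ and using Theorem 5.2 gives
$$B_0(\alpha^*n)^{-2\beta}\le B_0n^{-2\beta}+2M^2\log(2M)/n.$$
Now use $\alpha^{-2\beta}-1\ge2\beta(1-\alpha)$. ∎

In this bias model, an optimal ratio bounded away from one requires a capacity that grows polynomially with $n$.

## 6 Concrete Case Studies: Two Extremal Learners

### 6.1 The Occupancy Classifier

Let $g$ be fully sensitive on $N$ variables, with degree at most $M$ and $g(0)=0$. Take $\mathcal Z=\{0,1,\dots,N\}$, and give each nonzero symbol probability $2v/(Nk)$. Define
$$h=g(x_1,\dots,x_N),\qquad x_i=\mathbf 1\{\text{symbol } i\text{ occurs in the sample}\}.$$

**Lemma 6.1 (Occupancy Spectrum).** If $k\ge2$ and $0<v\le1/16$, then $w_1\ge v$, and for all $c\ge1$,
$$w_c\le\frac{36^M}{c!}\Big(\frac{2vM}N\Big)^c .$$

The proof is in Appendix G. For comparison, consider the indicator that all observations avoid a set of probability $u$. Expanding the product that defines it gives
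$$w_c=\binom kcu^c(1-u)^{2k-c}.\tag{2}$$
For $u=2v/k$, this classifier has variance of order $v$ and $\rho_M\asymp v/M$.

Now compose the not-all-equal function $x_1+x_2+x_3-x_1x_2-x_1x_3-x_2x_3$ with itself to depth $d$. This gives $N=3^d$ and $M=2^d$. Its occupancy classifier has $\rho_M=O(vM^{-\log_23})$, which is better by a power of $M$.

### 6.2 The Chebyshev Score

Let $\mathsf C_M$ be the Chebyshev polynomial of degree $M$, and put
$$R=\frac{M^2}{64v},\qquad f(x)=\frac{1-\mathsf C_M(1-2x/R)}2 .$$
Let the observations be Bernoulli with mean $1/(512vk)$, and let $Y$ be their sum. Define $h=f(\min(Y,R))$.

**Lemma 6.2 (Chebyshev Spectrum).** If $0<v\le1/256$ and $k\ge1/(256v)$, then $h$ is $[0,1]$-valued, $w_1\ge v$ and $T_M(h)\le M^{-2R}$. If also $k\le R$, then $T_M(h)=0$.

The proof is in Appendix H.

## 7 Conclusion

An unstable learner with bounded output cannot have small interaction capacity, and the size of its spectral tail depends on whether it returns a label or a score. For labels, the optimal geometric envelope is determined up to constants by the maximal sensitivity of low-degree Boolean functions.

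We do not determine $\kappa$; Corollary 4.3 transfers any progress on it in both directions. Our results also leave open the leading constants in the logarithms of the tail masses, the classifier range $2M\le k<32s(M)$, and whether $\Lambda$ can be replaced by an absolute constant.

## Appendix A: Notation and Classical Inequalities

Logarithms are natural unless a base is shown, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the $L^2$ norm. Hoeffding components of bounded functions are defined pointwise by inclusion–exclusion of partial integrals, so they are bounded.

We use two classical inequalities (Borwein and Erdélyi, 1995).

- **Markov.** If a polynomial of degree at most $d$ maps an interval of length $\ell$ into an interval of length $r$, then its derivative there has absolute value at most $d^2r/\ell$.
- **Bernstein.** A real trigonometric polynomial $q$ of degree at most $d$ satisfies $\sup|q'|\le d\sup|q|$.

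## Appendix B: Missing Proofs of Lemmas 3.4 and 3.5

**Lemma 3.4.** The OR of $M$ bits gives $s(M)\ge M$. If $g$ is fully sensitive on $N$ variables, the polynomial $g(t,\dots,t)$ maps $[0,1]$ into $[0,1]$ and has derivative $\pm N$ at zero. Markov's inequality gives $s(M)\le M^2$.

Composing fully sensitive functions that vanish at zero gives $s(MM')\ge s(M)s(M')$. Since $s$ is nondecreasing, $s(M)\ge s(d)^{\lfloor\log_dM\rfloor}$ for every $d\ge2$. So the limit exists and equals $\sup_{d\ge2}\log s(d)/\log d$. Kushilevitz's function is fully sensitive on six variables and has degree three (Nisan and Wigderson, 1995), so $\kappa\ge\log_36$. ∎

**Lemma 3.5.** Suppose that all these coefficients vanish, and let $q$ be the part of $g$ of degree at most $M$. Then $q=g$ at all points of Hamming weight at most $2M$.

The multilinear representation of $q^2-q$ has degree at most $2M$ and vanishes at those points. By Möbius inversion, all its coefficients are zero. So $q$ is Boolean on the whole cube. It is fully sensitive and has degree at most $M$, which contradicts the definition of $s(M)$. ∎

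## Appendix C: Missing Proof of Lemma 4.1

If $T_M>v/(64K)$, the claim holds with $r=M+1$, since the left side is then at least $T_M$. Assume from now on that $T_M\le v/(64K)$.

**Step 1: blocks.** Choose disjoint blocks $B_1,\dots,B_K\subseteq[k]$, each of size $b=\lfloor k/K\rfloor\ge k/(2K)$. Let $E_i$ integrate out block $i$. Put $L_i=\mathrm{Id}-E_i$ and $L_A=\prod_{i\in A}L_i$. Then $L_Ah$ is the sum of the $h_S$ for which $S$ meets every block indexed by $A$. Let $\nu(S)\le\min(|S|,K)$ be the number of blocks that $S$ meets.

Set $I=\|L_1h\|^2$ and $J=\|L_1L_2h\|^2$. A uniformly random subset of any fixed positive size meets $B_1$ with probability at least $b/k$. Hence $I\ge v/(2K)$. By symmetry,
$$(K-1)J=\sum_{S\cap B_1\ne\emptyset}(\nu(S)-1)\|h_S\|^2\le(M-1)I+(K-1)T_M .$$
Since $K\ge32M$ and $T_M\le I/32$, it follows that $J\le I/16$.

**Step 2: many blocks matter at the same sample.** Let $\psi_i$ be the conditional standard deviation of $h$ given all observations outside $B_i$.

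Write the sample as $(U_1,U_2,W)$, where $U_1,U_2$ are the first two blocks, and let $U$ be an independent block. By symmetry,
$$\psi_1=\operatorname{sd}_U h(U,U_2,W),\qquad\psi_2=\operatorname{sd}_U h(U,U_1,W).$$
The triangle inequality for standard deviations gives
$$\mathbb E(\psi_1-\psi_2)^2\le\mathbb E\operatorname{Var}_U\big(h(U,U_2,W)-h(U,U_1,W)\big)=2J .$$

Let $N=s(M)+1\le K/2$, and let $m$ be the $N$-th largest of $\psi_1,\dots,\psi_K$. At least $K/2$ indices satisfy $\psi_j\le m$, so
$$(\psi_1-m)_+^2\le\frac2K\sum_j(\psi_1-\psi_j)^2 .$$
Consequently $\sqrt I=\|\psi_1\|\le\|m\|+2\sqrt J$. By Step 1,
$$\mathbb Em^2\ge\frac I4\ge\frac v{8K}.\tag{3}$$

**Step 3: a fully sensitive cube.** Let $Z'$ be an independent copy of the sample $Z$. For $D\subseteq[K]$, obtain $Z^D$ from $Z$ by taking the blocks indexed by $D$ from $Z'$. Define
$$\Delta_A=\sum_{D\subseteq A}(-1)^{|A\setminus D|}h(Z^D),\qquad X_r=\sum_{A\subseteq[K],\,|A|=r}\mathbb E[\Delta_A^2\mid Z].$$

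Fix $Z$ with $m>0$. Let $G$ index the $N$ largest $\psi_i$, with ties broken by index. Given $Z$, the events $\mathcal E_i=\{h(Z^{\{i\}})\ne h(Z)\}$ are independent. The probability of $\mathcal E_i$ is $E_ih$ or $1-E_ih$. It is therefore at least $E_ih\,(1-E_ih)=\psi_i^2$, which is at least $m^2$ for $i\in G$.

On the event $\bigcap_{i\in G}\mathcal E_i$, the function $D\mapsto h(Z^D)$ on subsets of $G$ is fully sensitive. Its multilinear coefficients are the integers $\Delta_A$. By Lemma 3.5, some $A\subseteq G$ with $M<|A|\le2M$ has $\Delta_A^2\ge1$.

Given $Z$, the variable $\Delta_A$ involves only the replacement blocks indexed by $A$. Thus
$$\mathbb E\Big[\Delta_A^2\,\Big|\,Z,\bigcap_{i\in G}\mathcal E_i\Big]=\mathbb E\Big[\Delta_A^2\,\Big|\,Z,\bigcap_{i\in A}\mathcal E_i\Big]\le m^{-2|A|}\,\mathbb E[\Delta_A^2\mid Z].$$
Summing over $A$ gives $1\le\sum_{r=M+1}^{2M}m^{-2r}X_r$. Since $\sum_{r\ge2}2^{-r}<1$, some $r$ has $m^{-2r}X_r\ge2^{-r}$. Hence
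$$m^2\le2\max_{M<r\le2M}X_r^{1/r}.\tag{4}$$
This inequality also holds when $m=0$.

**Step 4: averaging.** Put $\delta=\max_{M<r\le2M}(\mathbb EX_r)^{1/r}$, which is positive by (3) and (4). For $x\ge0$ and $a>0$ we have $x^{1/r}\le a+xa^{1-r}$. Taking $a=2\delta$ gives
$$\mathbb E\max_rX_r^{1/r}\le2\delta+\delta\sum_{r\ge2}2^{1-r}=3\delta .$$
By (3) and (4), $\delta\ge v/(48K)$.

The difference $\Delta_A$ annihilates any function that ignores a block indexed by $A$. It is therefore unchanged if $h$ is replaced by $L_Ah$. The $2^{|A|}$ variables $(L_Ah)(Z^D)$, $D\subseteq A$, are orthogonal: for two different sets $D$, integrate over a block used by only one of them. So $\mathbb E\Delta_A^2=2^{|A|}\|L_Ah\|^2$, and
$$\mathbb EX_r=2^r\sum_S\binom{\nu(S)}r\|h_S\|^2\le2^r\sum_{c\ge r}\binom{\min(c,K)}rw_c .$$
An $r$ attaining $\delta$ proves the lemma. ∎

## Appendix D: Missing Proofs of Theorem 4.2 and Corollary 4.3

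**Theorem 4.2(i).** Take $K$ and $r$ from Lemma 4.1, and write $\rho=\rho_M(h)$. The first claim is immediate if $\rho>1/4$. Otherwise,
$$\Big(\frac v{96K}\Big)^r\le\sum_{c\ge r}\binom cr\rho^c=\frac{\rho^r}{(1-\rho)^{r+1}}\le(2\rho)^r .$$
So $\rho\ge v/(192K)=v/(6144s(M))$.

For the second claim, every binomial coefficient in Lemma 4.1 is at most $(eK/M)^r$. Therefore
$$T_M\ge\Big(\frac{vM}{96eK^2}\Big)^r\ge\Big(\frac{vM}{96eK^2}\Big)^{2M},$$
and $96e\cdot32^2<3\cdot10^5$.

**Theorem 4.2(ii).** Apply Lemma 6.1 with $N=s(M)$. For $c>M$ we have $M^c/c!\le e^c$, so
$$w_c\le\Big(\frac{72ev}N\Big)^c\le\Big(\frac{200v}N\Big)^c.$$
Beyond order $M$, successive bounds in Lemma 6.1 decrease by a factor of at least two. Hence
$$T_M\le2\cdot36^M\Big(\frac{2ev}N\Big)^{M+1}\le\Big(\frac{200v}N\Big)^{M+1}.\qquad∎$$

**Corollary 4.3.** The claims about $\rho^*$ and the upper bound on $\log(1/T^*)$ follow from Theorem 4.2 and Lemma 3.4. If $M/v\ge200^2$, part (ii) and $s(M)\ge M$ give $T^*\le(v/M)^{M/2}$. Otherwise $M\log(M/v)$ is bounded by an absolute constant, and $T^*\le1/4$ suffices. ∎

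## Appendix E: Missing Proof of Lemma 5.1

Let $P$ be the law of one argument of $H$, and let $H_c$ be its canonical kernels. Split $H=H^{\le}+H^{>}$ into orders at most $M$ and orders above $M$. Fix $t\in(0,1]$.

**Step 1: a gradient with an explicit spectrum.** Given $z=(z_1,\dots,z_K)$, set argument $i$ of $H$ equal to $y$ and integrate each other argument $j$ against $(1-t)\delta_{z_j}+tP$. Sum over $i$ and subtract the $P$-mean in $y$. Call the result $D_z(y)$.

We have $|D_z|\le K$. By degeneracy of the canonical kernels,
$$D_z(y)=\sum_{c\ge1}(K-c+1)(1-t)^{c-1}\sum_{|A|=c-1}H_c(y,z_A).$$
Put $a(z)=\|D_z\|_{L^2(P)}$. Orthogonality and the identity $(K-c+1)\binom K{c-1}=c\binom Kc$ give
$$\mathbb Ea(Z)^2=\sum_{c\ge1}c(K-c+1)(1-t)^{2c-2}w_c(H).\tag{5}$$

**Step 2: a trigonometric path.** Suppose $a(z)>0$, and let $\varphi=D_z/a(z)$. This function has mean zero and norm one. Hence, for every real $\theta$,
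$$\mu_{i,\theta}=(1-t)\cos^2\theta\;\delta_{z_i}+\big(\sqrt t\cos\theta+\varphi\sin\theta\big)^2P$$
is a probability measure. At $\theta=0$ it equals $(1-t)\delta_{z_i}+tP$ and has derivative $2\sqrt t\,\varphi P$.

Let $\Phi(\theta)=\int H\,d\bigotimes_i\mu_{i,\theta}$, and define $\Phi^\le$ and $\Phi^>$ in the same way. Then $0\le\Phi\le1$ and $\Phi'(0)=2\sqrt t\,a(z)$. The functions $\Phi^\le$ and $\Phi^>$ are trigonometric polynomials of degrees at most $2M$ and $2K$.

Let $Q_z=\bigotimes_i\frac12(\delta_{z_i}+P)$. Averaging $Q_z$ over $z\sim P^{\otimes K}$ gives $P^{\otimes K}$.

**Step 3: the exact case.** If $T_M(H)=0$, then $\int|H^>|\,dQ_z=0$ for almost every $z$. Since $\bigotimes_i\mu_{i,\theta}\ll Q_z$, we get $\Phi^>\equiv0$. Bernstein's inequality for $\Phi-1/2$ gives $2\sqrt t\,a(z)\le M$. Thus $t\,\mathbb Ea^2\le M^2/4$.

**Step 4: the approximate case.** Suppose $a(z)\ge1$. Then $|\varphi|\le K$, so
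$$\mu_{i,\theta}\le\delta_{z_i}+(1+K^2)P\le2K^2(\delta_{z_i}+P).$$
It follows that
$$\sup|\Phi^>|\le\eta(z):=(2K)^{2K}\int|H^>|\,dQ_z.$$
Jensen's inequality gives $\|\eta\|\le(2K)^{2K}\sqrt{T_M(H)}\le1/(2K)$.

Apply Bernstein's inequality to $\Phi^\le-1/2$ and to $\Phi^>$:
$$2\sqrt t\,a(z)\le2M\big(\tfrac12+\eta(z)\big)+2K\eta(z).$$
So $\sqrt t\,a\le M+2K\eta$, which also holds when $a<1$. Taking norms gives $t\,\mathbb Ea^2\le(M+1)^2\le4M^2$.

**Step 5: integration.** We have shown that $t\,\mathbb Ea^2\le CM^2/4$, with $C=1$ in the exact case and $C=16$ otherwise.

Put $x=(1-t)^2$, so that $t\ge(1-x)/2$. Keep only the terms $c\le M$ in (5), for which $K-c+1\ge K/2$. This gives
$$\sum_{c=1}^Mcx^{c-1}w_c(H)\le\frac{CM^2}{K(1-x)},\qquad0\le x<1 .$$
Integrating from zero yields
$$\sum_{c=1}^Mx^cw_c(H)\le\frac{CM^2}K\log\frac1{1-x}.$$
For $\alpha<1$, the choice $x=\alpha$ gives the first entry of $\Lambda$. The choice $x=1-1/(2M)$ gives the second, since then $x^c\ge1/2$ for $c\le M$. ∎

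## Appendix F: Missing Proofs of Theorems 5.2 and 5.3

**Theorem 5.2.** By (1) and the exact case of Lemma 5.1, $V\le\Lambda M^2/k$. Multiply by $\alpha$. For the example, use Lemma 6.2 with $v=M^2/(64k)$. Then $R=k$, so $T_M=0$, and $\operatorname{Var}(\hat F_{n,k})\ge\alpha v=M^2/(64n)$. ∎

**Theorem 5.3.** Part (ii) follows from Lemma 6.2 and (1).

For (i), suppose that $T_M(h)<(4K_0)^{-8K_0}$. In particular, $T_M(h)\le v/2$. Put $b=\lfloor k/K_0\rfloor$ and $K=\lfloor k/b\rfloor$, so that $K_0\le K<2K_0$. Form $K$ blocks of size $b$. Fewer than $b\le k/K$ observations are left over.

Let $H$ be the conditional expectation of $h$ given the blocks. It is a symmetric $[0,1]$-valued function of $K$ i.i.d. variables. Its component indexed by $A\subseteq[K]$ is the sum of the $h_S$ for which $S$ avoids the leftover observations and meets exactly the blocks in $A$. Orders can therefore only decrease, and
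$$T_M(H)\le T_M(h)\le(2K)^{-4K-2}.$$

A uniformly random set of size $c\le M$ avoids the leftover observations with probability at least $1-M/K\ge1/2$. Since $\alpha^{c-1}$ is nonincreasing in $c$, (1) gives
$$\sum_{c=1}^M\alpha^{c-1}w_c(H)\ge\frac12\sum_{c=1}^M\alpha^{c-1}w_c(h)\ge\frac{V-T_M(h)}2\ge\frac v4 .$$
Lemma 5.1 bounds the left side by $16\Lambda M^2/K\le0.16v$, a contradiction. ∎

## Appendix G: Missing Proof of Lemma 6.1

Put $\lambda=2v\le1/8$ and $p=\lambda/k\le1/16$. With probability at least $1-\lambda$, all of $Z_2,\dots,Z_k$ are zero, and then $h=\mathbf 1\{Z_1\ne0\}$. So
$$\mathbb E[h\mid Z_1\ne0]-\mathbb E[h\mid Z_1=0]\ge1-2\lambda .$$
It follows that
$$w_1=k\operatorname{Var}\big(\mathbb E[h\mid Z_1]\big)\ge kp(1-p)(1-2\lambda)^2\ge\lambda\cdot\frac{15}{16}\cdot\frac9{16}\ge v .$$

In the variables $y_i=1-x_i$, the polynomial $g$ has integer coefficients and degree at most $M$. Its Fourier coefficients in the basis $\prod_{i\in A}(2y_i-1)$ are therefore multiples of $2^{-M}$. Their squares sum to at most one, so their absolute values sum to at most $2^M$. Expanding each basis function, whose coefficients have absolute sum at most $3^M$, gives
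$$g=\sum_{|A|\le M}b_A\prod_{i\in A}y_i,\qquad\sum_A|b_A|\le6^M .$$

The monomial indexed by $A$ indicates that the sample avoids $A$, a set of probability at most $\lambda M/(Nk)$. By (2), its mass at order $c$ is at most $(\lambda M/N)^c/c!$. The triangle inequality for the order-$c$ projection finishes the proof. ∎

## Appendix H: Missing Proof of Lemma 6.2

Put $u=64v=M^2/R\le1/4$ and $\lambda=\mathbb EY=1/(8u)$. The Bernoulli parameter $p=\lambda/k$ is at most $1/2$.

The polynomial $f$ maps $[0,R]$ into $[0,1]$, and $f'(0)=u$. Two applications of Markov's inequality give $|f'|\le u$ and $|f''|\le2u^2$ on $[0,R]$.

Let $\bar f(x)=f(\min(x,R))$. Then $\bar f'(x)\ge u-2u^2x$ for almost every $x\ge0$; beyond $R$ the right side is negative. Therefore
$$\bar f(x+1)-\bar f(x)\ge u-u^2(2x+1).$$
For $Y'\sim\operatorname{Bin}(k-1,p)$, the mean of this increment at $Y'$ is at least $u-u/4-u^2\ge u/2$. Hence
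$$w_1=kp(1-p)\big(\mathbb E[\bar f(Y'+1)-\bar f(Y')]\big)^2\ge\frac{\lambda u^2}8=v .$$

The function $f(Y)$ has Hoeffding order at most $M$, and it equals $h$ when $Y\le R$. This proves that $T_M=0$ if $k\le R$.

For $x>R$, put $y=2x/R-1>1$. Then
$$|f(x)-f(R)|\le\mathsf C_M(y)\le(2y)^M\le e^{2Mx/R}\le e^{x/2}.$$
Take $a=8M^2$, so that $a\ge e$ and $a\lambda=R$. We conclude that
$$T_M(h)\le\mathbb E\big[e^Y\mathbf 1\{Y>R\}\big]\le\Big(\frac ea\Big)^R\mathbb Ea^Y\le\Big(\frac ea\Big)^Re^{a\lambda}=\Big(\frac{e^2}{8M^2}\Big)^R\le M^{-2R}.\qquad∎$$
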